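# A Second Opinion for Distributional Robustness: The Sample Complexity of Multi-Distribution Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that samples on demand from $k$ distributions can minimize its worst-case loss with about $(d+k)/\epsilon^2$ examples. When noise levels differ across distributions, worst-case *regret* is the more meaningful objective, and square loss should permit a fast $1/\epsilon$ rate. Existing fast-rate guarantees for regret, however, cost as much as learning every distribution separately. We determine the on-demand sample complexity of this problem for linear regression with sub-Gaussian data, unknown covariances, unknown noise and misspecification. If the optimal worst-case regret is at most $\nu$, where $8\epsilon\le\nu\le1$, the answer is
$$\tilde\Theta\Big(\frac d\epsilon+\frac{k\sqrt d}{\epsilon}+\frac{k\nu}{\epsilon^2}+kd\Big).$$
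It falls to $\tilde\Theta(d/\epsilon+k)$ when the distributions share an optimal predictor. For general bounded convex classes it is $\tilde\Theta(kd/\epsilon+k\nu/\epsilon^2)$. Our main tool is a version of the adversarial moment violation of Hastings et al. (2024) with two independently trained adversaries. It measures regret accurately even when neither adversary is accurate.

## 1 Introduction

Models are often required to perform well on each of several populations, and their training data can be collected from whichever population needs it most. The theory of multi-distribution learning shows that this freedom is valuable. For a class of dimension $d$, handling $k$ distributions adds roughly $k$ to $d$ in the sample complexity, in both the realizable and the agnostic setting (Blum et al., 2017; Haghtalab et al., 2022).

These results concern worst-case loss, which the noisiest distribution can dominate. Agarwal and Zhang (2022) proposed to subtract from each loss the best value attainable on that distribution. Given a class $\mathcal H$ and distributions $D_1,\dots,D_k$, which we also call groups, let
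$$R_j(h)=\mathbb E_{D_j}(Y-h(X))^2,\qquad \mathrm{Reg}_j(h)=R_j(h)-\min_{\mathcal H}R_j,\qquad \mathrm{OPT}=\min_{h\in\mathcal H}\max_j\mathrm{Reg}_j(h).$$
We call $h\in\mathcal H$ *valid* if $\max_j\mathrm{Reg}_j(h)\le \mathrm{OPT}+\epsilon$.

For one distribution and a convex class, about $d/\epsilon$ samples produce a valid predictor. Hanashiro et al. (2026) asked whether fast rates of this kind survive with many noisy distributions at little cost in $k$. For classification they showed that they do not. Even with a shared Bayes classifier and known noise, $\Omega(k\min\{1/\epsilon^2,d/\epsilon\})$ samples can be necessary. To our knowledge, the question has remained open for least squares, where all known fast-rate bounds are at least $kd/\epsilon$.

The obstacle is the baseline $\min_{\mathcal H}R_j$, which seems to require solving each group's regression problem. Hastings et al. (2024) give another view of it. By completing the square, they express regret as the value of the *adversarial moment violation*
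$$\max_\varphi\ \mathbb E_{D_j}\big[2(Y-h(X))\varphi(X)-\varphi(X)^2\big].$$
A suboptimal adversary underestimates the regret by its own squared error, which is about $d/m$ after $m$ samples. We train two adversaries independently and use
$$\mathbb E_{D_j}\big[(Y-h(X))(\varphi(X)+\varphi'(X))-\varphi(X)\varphi'(X)\big].\tag{1}$$
The squared error is then replaced by the inner product of two independent errors, which can be made as small as $\sqrt d/m$. Moreover, the label noise enters (1) only through a product with the test functions. Its variance is therefore small whenever the regret and the adversaries' errors are small.

The closest guarantees are those of Agarwal and Zhang (2022) and Hastings et al. (2024), which are proved for bounded classes. With $\mathrm{OPT}\le\nu$, their rates translate into at best $\tilde O(kd/\epsilon+kd\nu/\epsilon^2)$ samples. Fitting each group separately and then applying an on-demand worst-case-loss algorithm gives $\tilde O(kd/\epsilon+(d+k)/\epsilon^2)$.

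### Our Contributions

1. A two-adversary moment identity, and a way of training adversaries whose errors are small in every fixed direction, even under misspecification (Sections 2 and 3.1).
2. On-demand algorithms for linear regression that avoid the $kd/\epsilon$ cost, and an algorithm for bounded convex classes that removes the factor $d$ from the $kd\nu/\epsilon^2$ term (Section 3).
3. Lower bounds showing that every term of the three rates in the abstract is necessary (Section 4).

We also interpolate between the two linear rates. Our bounds there match when $\epsilon\le d^{-1/2}$, outside a logarithmically narrow range of $\nu$. Section 5 states what remains open.

### 1.1 Related Work

**Multi-Distribution Learning.** Our dynamics follow the on-demand game of Haghtalab et al. (2022). Zhang, Zhan et al. (2024) and Peng (2024) obtained near-optimal worst-case-loss rates for VC classes. Zhang, Bai et al. (2024) give stochastic approximation methods for worst-case regret with convex Lipschitz losses, at the slow $1/\epsilon^2$ rate.

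**Quadratic Functionals.** Multiplying residuals from two independent fits is the double cross-fitting of Newey and Robins (2018). The $\sqrt d$ scale for detecting a signal in a single regression appears in Ingster et al. (2010). Verzelen and Gassiat (2018) and Kong and Valiant (2018) show that an unknown covariance obstructs estimation of explained variance. Our $kd$ bound uses a nearly singular covariance, as Kong and Valiant do.

**Design and Stochastic Approximation.** Lemma 3.4 is a sampled version of the design of Kiefer and Wolfowitz (1960). It combines the halving scheme of Blum et al. (2017) with the leverage argument of Cohen et al. (2015). Geometric decay of the bias of stochastic gradient methods for least squares is well known (Jain et al., 2018).

## 2 Measuring Regret via Two Adversaries

Except in Theorem 2.4, $\mathcal H$ consists of all linear functions on $\mathbb R^d$. Let $\Sigma_j=\mathbb E_{D_j}XX^\top$ and let $\theta_j$ minimize $R_j$. We write $\langle u,v\rangle_A=u^\top Av$ and $\|u\|_A^2=\langle u,u\rangle_A$, so that $\mathrm{Reg}_j(\theta)=\|\theta-\theta_j\|^2_{\Sigma_j}$. The pseudo-inverse of $A$ is $A^+$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$.

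**Assumption 2.1** (Sub-Gaussian Groups). For a fixed constant $\kappa\ge3$, every $D_j$ satisfies $\|\langle u,X\rangle\|_{\psi_2}\le\kappa\|u\|_{\Sigma_j}$ for all $u$, and $\|Y-\langle\theta_j,X\rangle\|_{\psi_2}\le\kappa$.

The matrices $\Sigma_j$ are unknown, and may be singular and unrelated to each other. The noise may depend on $X$ and on $j$, and $\mathbb E[Y\mid X]$ need not be linear.

It will be useful to allow a known penalty $\Lambda\succeq0$. Let $H_j=\Sigma_j+\Lambda$, and let $\theta_j^\Lambda$ minimize $R_j^\Lambda(\theta)=R_j(\theta)+\|\theta\|_\Lambda^2$. The penalized regret is $\mathrm{Reg}^\Lambda_j(\theta)=\|\theta-\theta_j^\Lambda\|_{H_j}^2$, with minimax value $\mathrm{OPT}^\Lambda$.

**Lemma 2.2** (Completing the Product). *For vectors $f_j,f_j'$, define*
$$\ell_j(\theta;x,y)=(y-\langle\theta,x\rangle)^2-(y-\langle f_j,x\rangle)(y-\langle f'_j,x\rangle)+\|\theta\|_\Lambda^2-\langle f_j,f_j'\rangle_\Lambda.$$
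*Then*
$$\mathbb E_{D_j}\ell_j(\theta)=\mathrm{Reg}_j^\Lambda(\theta)-\langle f_j-\theta_j^\Lambda,\ f_j'-\theta_j^\Lambda\rangle_{H_j}.$$

*Proof.* Let $\Phi(f,f')=\mathbb E[(Y-\langle f,X\rangle)(Y-\langle f',X\rangle)]+\langle f,f'\rangle_\Lambda$, and expand both arguments around $\theta_j^\Lambda$. The linear terms vanish by the normal equation $\mathbb E[X(Y-\langle\theta_j^\Lambda,X\rangle)]=\Lambda\theta_j^\Lambda$. Hence $\Phi(f,f')=R_j^\Lambda(\theta_j^\Lambda)+\langle f-\theta_j^\Lambda,f'-\theta_j^\Lambda\rangle_{H_j}$. Finally, $\mathbb E\ell_j(\theta)=\Phi(\theta,\theta)-\Phi(f_j,f_j')$. ∎

The first two terms of $\ell_j$ equal the integrand of (1), with $\varphi=\langle f_j-\theta,\cdot\rangle$ and $\varphi'=\langle f'_j-\theta,\cdot\rangle$.

An on-demand algorithm repeatedly chooses a group, based on everything it has seen, and receives a fresh sample from that group. Let $N$ be the least worst-case expected number of samples that yields a valid output with probability $9/10$ on all instances with $\mathrm{OPT}\le\nu$. Throughout, $k\ge2$, $\epsilon\le1/100$ and $\nu\le1$. The constants $c,C>0$ depend only on $\kappa$ and may change from line to line. Tildes hide polylogarithmic factors in $k$, $d$ and $1/\epsilon$.

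**Theorem 2.3** (Linear Classes). *Under Assumption 2.1, with $r=d\min\{1,\nu/\epsilon\}$:*

*(a) If $\nu\le c\epsilon/(d\log 2k)$, then $N=\tilde\Theta(d/\epsilon+k)$.*

*(b) If $C\epsilon\log(2k)/d\le\nu\le8\epsilon$, then*
$$\Omega\Big(\frac{d+k\sqrt r}{\epsilon}\Big)\le N\le\tilde O\Big(\frac{d+k\sqrt r}{\epsilon}+kr\Big).$$
*These bounds match when $r\epsilon^2\le1$.*

*(c) If $\nu\ge8\epsilon$, then*
$$N=\tilde\Theta\Big(\frac d\epsilon+\frac{k\sqrt d}\epsilon+\frac{k\nu}{\epsilon^2}+kd\Big).$$

The next result covers bounded convex classes, as in Agarwal and Zhang (2022), and does not use Assumption 2.1.

**Theorem 2.4** (Convex Classes). *Let $|Y|\le1$, and let $\mathcal H$ be a compact convex class of $[-1,1]$-valued functions whose span has dimension at most $d$. If $\nu\ge26\epsilon$, then $N=\tilde O(kd/\epsilon+k\nu/\epsilon^2)$. For some such class, $N=\Omega(kd/\epsilon+k\nu/\epsilon^2)$.*

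All upper bounds hold with probability $1-\delta$ at a cost polylogarithmic in $1/\delta$.

## 3 Finite Sample Analysis

Let $L=\log(8kd/(\epsilon\delta))$. A statement holds *with high probability* (w.h.p.) if, for any prescribed $A$, its constants can be chosen so that it fails with probability at most $e^{-AL}$. All sample sizes and all union bounds below have size polynomial in $e^L$. The proofs for this section are in Appendix A.

### 3.1 Adversaries with Isotropic Errors

Lemma 2.2 helps only if the two errors are nearly orthogonal. Two independent least-squares fits can share a bias under misspecification, so we remove that bias by iterating on fresh data.

Given weights $w$ on the groups, draw batches $i=0,1,\dots,I$, where $I=\lceil C\log m\rceil$. Each batch contains $m$ samples from $\sum_jw_jD_j$. Writing $\mathbb E_i$ for the average over batch $i$, let
$$\hat H_i=\mathbb E_i[XX^\top]+\Lambda,\qquad G_i(\theta)=\mathbb E_i[X(Y-\langle\theta,X\rangle)]-\Lambda\theta.$$
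The procedure $\mathrm{Refine}(w,\Lambda,m)$ computes
$$\theta^0=\hat H_0^+\mathbb E_0[XY],\qquad \theta^i=\theta^{i-1}+\hat H_0^+G_i(\theta^{i-1}),$$
and returns $\theta^I$ and $\hat H_0$.

**Lemma 3.1** (Isotropic Errors). *Let $S=\sum_jw_j\Sigma_j$ and $H=S+\Lambda$, and let $J$ contain the support of $w$. Suppose that $r\ge1$ and $\theta^\circ$ satisfy*
$$\Sigma_j\preceq rS,\qquad \operatorname{tr}(\Sigma_jH^+)\le r,\qquad \mathrm{Reg}_j(\theta^\circ)\le1\qquad\text{for all } j\in J.$$
*Let $\Delta$ be the suboptimality of $\theta^\circ$ for $\sum_jw_jR_j^\Lambda$, fix a vector $a$, and take $m\ge CrL^2$. Then w.h.p. $\frac78H\preceq\hat H_0\preceq\frac98H$ and $\theta^I=\theta^\circ+\zeta+b$, where*
$$\|b\|_H\le C\sqrt\Delta+\frac1m,\qquad \|\zeta\|_H^2+\max_{j\in J}\|\zeta\|_{\Sigma_j}^2\le\frac{CrL}m,\qquad |\langle a,\zeta\rangle_H|\le C\|a\|_H\sqrt{\frac Lm}.$$

### 3.2 No-Regret Dynamics

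Let $K$ be a convex set of predictors. Suppose we have scores of the form $\ell_j(h;z)=\ell(h;z)-c_j(z)$, where the loss $\ell$ is common to all groups, and a bound $v$ on their second moments. Set $B=CL$ and $\eta=\min\{1/(kB),\epsilon/(kv)\}$, and let $\bar\ell_j$ be $\ell_j$ clipped to $[-B,B]$. Starting from uniform weights $w_1$, repeat the following for $t=1,\dots,T$.

1. An online learner chooses $h_t\in K$. It then receives $Z_t\sim D_{I_t}$, where $I_t\sim w_t$.
2. Draw $J_t$ uniformly from $[k]$ and $Z_t'\sim D_{J_t}$. Set $g_{t,j}=k\,\mathbf 1\{J_t=j\}\,\bar\ell_j(h_t;Z_t')$.
3. Set $w_{t+1,j}\propto w_{t,j}\exp(\eta g_{t,j})$.

The output is $\bar h=\frac1T\sum_th_t$. The next lemma applies to penalized and unpenalized regrets alike.

**Lemma 3.2** (Low-Variance Dynamics). *Suppose that for every $h\in K$ and every $j$, under $D_j$,*
$$|\mathbb E\ell_j(h)-\mathrm{Reg}_j(h)|=O(\epsilon),\qquad \mathbb E\ell_j(h)^2\le v,\qquad \|\ell_j(h)\|_{\psi_1}=O(1).$$
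*Let $T\ge kL^2(v/\epsilon^2+1/\epsilon)$ and fix $h^*\in K$. If w.h.p. $\sum_t[\ell(h_t;Z_t)-\ell(h^*;Z_t)]\le O(\epsilon T)$, then w.h.p.*
$$\max_j\mathrm{Reg}_j(\bar h)\le\max_j\mathrm{Reg}_j(h^*)+O(\epsilon).$$

Adversaries trained on $m$ samples give scores with bias about $\sqrt r/m$ and variance about $\mathrm{OPT}+r/m$. Taking $m\approx\sqrt r/\epsilon$ makes the bias $\epsilon$. The extra variance then costs $r/(m\epsilon^2)\approx\sqrt r/\epsilon$ samples per group, which is the same order as the training cost.

**Theorem 3.3** (Regularized Guarantee). *Suppose that $\operatorname{tr}(\Sigma_jH_j^+)\le r$ for all $j$, with $r\ge1$ known. Suppose also that some $\theta^\circ$ has $\mathrm{Reg}_j(\theta^\circ)+\|\theta^\circ\|_\Lambda^2\le1$ for all $j$. There is an algorithm that does not know $\mathrm{OPT}^\Lambda$ and w.h.p. uses*
$$\tilde O\Big(\frac d\epsilon+k\Big(r+\frac{\sqrt r}\epsilon+\frac{\mathrm{OPT}^\Lambda}{\epsilon^2}\Big)\Big)$$
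*samples to return $\hat\theta$ with $\max_j\mathrm{Reg}_j^\Lambda(\hat\theta)\le\mathrm{OPT}^\Lambda+\epsilon$.*

Taking $\Lambda=0$ and $r=d$ gives the upper bound in Theorem 2.3(c). The algorithm needs only linear algebra, exponential weights and convex quadratically constrained programs.

### 3.3 Nearly Aligned Groups

When $\nu\ll\epsilon$, we first find a mixture that covers every group. This can be done without estimating any individual covariance.

**Lemma 3.4** (Design from Samples). *Using $O((d+k)L^2)$ samples, one can find weights $w$ with the following property w.h.p. For every $j$, the range of $S=\sum_iw_i\Sigma_i$ contains that of $\Sigma_j$, and $\operatorname{tr}(\Sigma_jS^+)\le D:=Cd\log2k$.*

Running Refine on this mixture gives the upper bound in Theorem 2.3(a). For part (b), the result is the center of a small ellipsoid that contains a good predictor. We use the ellipsoid as the penalty in Theorem 3.3, which lowers each adversary's effective dimension to about $d\nu/\epsilon$.

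## 4 Lower Bounds

The constructions for the terms involving $k$ each hide one unusual group. By a *prior* we mean a distribution over admissible instances under which $D_1,\dots,D_k$ are independent.

**Lemma 4.1** (One Hidden Group). *Consider an algorithm that succeeds with probability $9/10$ on every admissible instance. Suppose that its output lies in a set $E$ with probability at least $p$ under a prior $P_0$. For each $j$ in a set $J$, let $P_j$ be a prior that differs from $P_0$ only in group $j$, and suppose that:*

1. *every output in $E$ is invalid under $P_j$;*
2. *the laws of $n$ samples from group $j$ under $P_0$ and $P_j$ are within total variation distance $\tau$.*

*Then the expected number of samples under $P_0$ is at least $|J|(n+1)(p-\tau-0.1)$.*

*Proof.* Draw every group's sample stream in advance, and let $N_j$ be the number of samples read from group $j$. The event that $N_j\le n$ and the output lies in $E$ depends on stream $j$ only through its first $n$ entries. It has probability at most $0.1$ under $P_j$, and therefore at most $0.1+\tau$ under $P_0$. So $P_0(N_j>n)\ge p-\tau-0.1$. Summing over $j\in J$ proves the claim. ∎

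**Theorem 4.2** (Lower Bounds for Linear Classes). *In the setting of Theorem 2.3:*

1. *$N=\Omega(d/\epsilon+k)$ for every $\nu\ge0$.*
2. *$N=\Omega(k\sqrt r/\epsilon)$ in cases (b) and (c).*
3. *$N=\Omega(k\nu/\epsilon^2)$ in case (c).*
4. *$N=\Omega(kd)$ in case (c).*

In part 4, the hidden group carries regret that no valid predictor can remove. The learner must still detect this regret, because it shifts the best compromise between the groups. Appendix B gives the constructions.

**Remark 4.3.** The promise in Theorem 2.3(a) is essential. The instance $P_0$ in part 2 has $\mathrm{OPT}=0$. An algorithm that is correct whenever $\mathrm{OPT}\le8\epsilon$ must therefore use $\Omega(k\sqrt d/\epsilon)$ samples on an instance whose groups agree exactly.

## 5 Discussion

Noise alone does not make multi-distribution linear regression expensive. If the groups are known to share a best predictor, the cost of an additional group is only polylogarithmic. Disagreement of order $\epsilon/d$ raises this cost to about $1/\epsilon$, and disagreement of order $\epsilon$ raises it to $d+\sqrt d/\epsilon$. By Theorem 2.4, the saving over $d/\epsilon$ does not extend to arbitrary convex classes.

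Two gaps remain for linear classes. We locate the transition between cases (a) and (b) only within a factor $O(\log^22k)$ in $\nu$. We also do not prove that the term $kr$ in case (b) is necessary; it matters only when $r\epsilon^2>1$. In addition, our linear results rely on sub-Gaussian designs, and our lower bounds concern outputs in $\mathcal H$.

## Appendix A. Proofs from Section 3

### A.1 Preliminary Lemmas

We use $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$ and three standard inequalities (Wainwright, 2019; Tropp, 2012). Each holds w.h.p.

- **Bernstein.** If $\mathbb E|U|^p\le p!\,\sigma^2M^{p-2}$ for all integers $p\ge2$, the average of $m$ independent copies of $U$ is within $C(\sigma\sqrt{L/m}+ML/m)$ of $\mathbb EU$.
- **Freedman.** Consider $T$ adapted variables bounded by $M$, with conditional second moments at most $\sigma^2$. Their sum is within $C(\sigma\sqrt{TL}+ML)$ of the sum of their conditional means.
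- **Matrix Bernstein.** If $0\preceq Z\preceq M\,\mathrm{Id}$ and $\mathbb EZ\preceq \mathrm{Id}$, the average of $m$ independent copies of $Z$ is within $C(\sqrt{ML/m}+ML/m)$ of $\mathbb EZ$ in operator norm.

### A.2 Proof of Lemma 3.1

Restrict to the range of $H$ and change coordinates so that $H=\mathrm{Id}$. Then $S\preceq\mathrm{Id}$ and $\operatorname{tr}\Sigma_j\le r$ for $j\in J$. Hence also $\operatorname{tr}S\le r$.

*Covariances.* Bounding each coordinate of $X$ in an eigenbasis of $\Sigma_j$ shows that $\|X\|^2\le CrL$ w.h.p. under $D_j$. Truncate $XX^\top$ to this event. By Cauchy–Schwarz within each group, truncation changes $\mathbb E\langle u,X\rangle^2$ by at most $Ce^{-AL/2}\|u\|_S^2$. Matrix Bernstein and $m\ge CrL^2$ then give $\|\hat H_i-\mathrm{Id}\|\le1/8$ for all $i$. With $P=\hat H_0^{-1}$, it follows that
$$\|P\|\le\tfrac87,\qquad\|\mathrm{Id}-P\|\le\tfrac17,\qquad\|\mathrm{Id}-P\hat H_i\|\le\tfrac27.$$

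*Gradients.* Let $G=\mathbb EG_i$. Then $G(\theta)=G(\theta^\circ)-(\theta-\theta^\circ)$ and $\|G(\theta^\circ)\|^2=\Delta$.

Fix $u$, and fix $\theta$ with $\mathrm{Reg}_j(\theta)\le4$ for all $j\in J$. Under $D_j$, the variable $U=\langle u,X\rangle(Y-\langle\theta,X\rangle)$ has $\psi_1$ norm at most $C\|u\|_{\Sigma_j}$. Since $\Sigma_j\preceq rS$, under the mixture we get
$$\mathbb E|U|^p\le p!\,C^p\sum_jw_j\|u\|_{\Sigma_j}^p\le p!\,C^p\|u\|_S^2(\sqrt r\|u\|_S)^{p-2}.$$
Bernstein's inequality gives the first bound below. Applying that bound to an orthonormal basis gives the second:
$$|\langle u,(G_i-G)(\theta)\rangle|\le C\|u\|_S\sqrt{L/m},\qquad\|(G_i-G)(\theta)\|^2\le CrL/m.\tag{2}$$

*Decomposition.* Set $\zeta_0=0$ and $b_0=\theta^0-\theta^\circ=PG_0(\theta^\circ)$. With $\xi_i=(G_i-G)(\theta^\circ+\zeta_{i-1})$, define
$$\zeta_i=(\mathrm{Id}-P)\zeta_{i-1}+P\xi_i,\qquad b_i=(\mathrm{Id}-P\hat H_i)b_{i-1}+PG(\theta^\circ).$$
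Because $G_i(\theta+b)=G_i(\theta)-\hat H_ib$, induction gives $\theta^i=\theta^\circ+\zeta_i+b_i$. By (2), $\|b_0\|\le C(\sqrt\Delta+1)$. The contraction by $2/7$ then yields $\|b_I\|\le C\sqrt\Delta+1/m$.

Suppose that $\max_{j\in J}\|\zeta_l\|_{\Sigma_j}\le1$ for all $l<i$. Then (2) applies to each of $\xi_1,\dots,\xi_i$, conditionally on the earlier batches. The matrix $P$ depends only on batch $0$, so for each fixed $u$, w.h.p.,
$$|\langle u,\zeta_i\rangle|\le\sum_{l=1}^i|\langle P(\mathrm{Id}-P)^{i-l}u,\xi_l\rangle|\le C\|u\|\sqrt{L/m}.$$
Letting $u$ range over the eigenvectors of $\Sigma_j$ gives $\|\zeta_i\|^2_{\Sigma_j}\le CrL/m\le1$, which continues the induction. Taking $u=a$ gives the directional bound. Finally, $\|\zeta_i\|^2\le C\max_l\|\xi_l\|^2\le CrL/m$. ∎

### A.3 Proof of Lemma 3.2

Let $\mu_j(h)=\mathbb E_{D_j}\bar\ell_j(h)$. The sub-exponential tail and $B=CL$ give $|\mu_j(h)-\mathrm{Reg}_j(h)|=O(\epsilon)$.

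Since $|\eta g_{t,j}|\le1$, the second-order bound for exponential weights (Cesa-Bianchi and Lugosi, 2006) gives
$$\max_j\sum_tg_{t,j}\le\sum_t\langle w_t,g_t\rangle+\frac{\log k}\eta+\eta\sum_tW_t,\qquad W_t=\sum_jw_{t,j}g_{t,j}^2.$$
Each $W_t$ lies in $[0,k^2B^2]$ and has conditional mean at most $kv$. Freedman's inequality gives $\sum_tW_t\le2Tkv+Ck^2B^2L$. By the choices of $\eta$ and $T$, the last two terms of the display are $O(\epsilon T)$.

The variables $g_{t,j}$ and $\langle w_t,g_t\rangle$ are bounded by $kB$ and have conditional second moments at most $kv$. Replacing them by their conditional means costs $C(\sqrt{TkvL}+kBL)=O(\epsilon T)$. Thus
$$\max_j\sum_t\mu_j(h_t)\le\sum_t\langle w_t,\mu(h_t)\rangle+O(\epsilon T).$$

Now consider $\bar\ell_{I_t}(h_t;Z_t)-\bar\ell_{I_t}(h^*;Z_t)$. It is bounded by $2B$, has conditional second moment at most $4v$, and has conditional mean $\langle w_t,\mu(h_t)-\mu(h^*)\rangle$. W.h.p. none of these scores is clipped, so the difference equals $\ell(h_t;Z_t)-\ell(h^*;Z_t)$ for every $t$. Freedman's inequality and the learner's guarantee give
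$$\sum_t\langle w_t,\mu(h_t)\rangle\le T\max_j\mu_j(h^*)+O(\epsilon T).$$
Combine the last two displays and use the convexity of each $\mathrm{Reg}_j$. ∎

### A.4 Proof of Theorem 3.3

It suffices to reach excess $O(\epsilon)$ and then rescale $\epsilon$. Comparing $R_j^\Lambda$ at $\theta_j^\Lambda$ and at $\theta^\circ$, and using $\min R_j^\Lambda\ge\min R_j$, gives
$$\mathrm{Reg}_j(\theta_j^\Lambda)+\|\theta_j^\Lambda\|_\Lambda^2\le1,\qquad \mathrm{Reg}_j^\Lambda(\theta^\circ)\le\mathrm{Reg}_j(\theta^\circ)+\|\theta^\circ\|_\Lambda^2\le1.\tag{3}$$

*The adversaries.* Let $m=\lceil CL^2(r+\sqrt r/\epsilon)\rceil$. Run Refine twice independently on each group $j$ alone. Call the returned vectors $f_j,f_j'$, and let $M_j$ be one of the returned matrices. Lemma 3.1 applies with reference point $\theta_j^\Lambda$ and $\Delta=0$. So $\frac78H_j\preceq M_j\preceq\frac98H_j$, and both vectors are within $C\sqrt{rL/m}$ of $\theta_j^\Lambda$ in $\|\cdot\|_{H_j}$.

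Condition on $f_j'$ and take $a=f_j'-\theta_j^\Lambda$ in the run that produces $f_j$. This gives
$$|\langle f_j-\theta_j^\Lambda,f_j'-\theta_j^\Lambda\rangle_{H_j}|\le C\sqrt r\,L/m\le\epsilon.\tag{4}$$
We condition on these events from now on.

*Localization.* Compute
$$s=\frac{rL}m+\min_\theta\max_j\|\theta-f_j\|_{M_j}^2,\qquad K=\Big\{\theta:\max_j\|\theta-f_j\|^2_{M_j}\le Cs\Big\}.$$
By the triangle inequality, $s$ is within a constant factor of $rL/m+\mathrm{OPT}^\Lambda$. In particular $s=O(1)$. For $C$ large, $K$ contains a minimax point $\theta^*$ of the penalized problem. Every $\theta\in K$ is within $O(\sqrt s)$ of $f_j$, $f_j'$ and $\theta_j^\Lambda$ in $\|\cdot\|_{H_j}$.

Use the scores of Lemma 2.2. By (4), their means are within $\epsilon$ of $\mathrm{Reg}_j^\Lambda(\theta)=O(s)$. Their random part is the integrand of (1). There the residual has $\psi_2$ norm $O(1)$ by (3), and both test functions have $\psi_2$ norm $O(\sqrt s)$. The random part therefore has $\psi_1$ norm $O(\sqrt s)$. So the conditions on the scores in Lemma 3.2 hold with $v=C(s+\epsilon)$. Take
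$$T=\big\lceil L^2\big(d/\epsilon+kv/\epsilon^2+k/\epsilon\big)\big\rceil.$$

*The learner.* We use an online Newton step (Hazan et al., 2007) on the losses $q_t(\theta)=(y_t-\langle\theta,x_t\rangle)^2+\|\theta\|_\Lambda^2$, and denote its iterates by $\vartheta_t$. Let $A_0=\frac1k\sum_jM_j$, work in its range, and start from any $\vartheta_1\in K$. Set
$$Q_t=x_tx_t^\top+\Lambda,\qquad A_t=A_{t-1}+Q_t,\qquad \gamma_t=\tfrac12\nabla q_t(\vartheta_t).$$
Let $\vartheta_{t+1}$ be the $A_t$-projection of $\vartheta_t-A_t^{-1}\gamma_t$ onto $K$. Then
$$q_t(\vartheta_t)-q_t(\theta^*)=2\langle\gamma_t,\vartheta_t-\theta^*\rangle-\|\vartheta_t-\theta^*\|_{Q_t}^2\le\|\vartheta_t-\theta^*\|^2_{A_{t-1}}-\|\vartheta_{t+1}-\theta^*\|_{A_t}^2+\|\gamma_t\|^2_{A_t^{-1}}.$$
Cauchy–Schwarz gives $\gamma_t\gamma_t^\top\preceq q_t(\vartheta_t)Q_t$. Also $\operatorname{tr}(A_t^{-1}Q_t)\le\log\det A_t-\log\det A_{t-1}$. The learner's regret is thus at most
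$$\|\vartheta_1-\theta^*\|_{A_0}^2+\max_tq_t(\vartheta_t)\cdot\log\det(A_0^{-1}A_T).$$

The first term is $O(s)$. By (3) and the sub-Gaussian tails, $\max_tq_t(\vartheta_t)\le CL$ w.h.p. Since $A_0\succeq\frac7{8k}H_j$ for every $j$, w.h.p. $\operatorname{tr}(A_0^{-1}Q_t)\le CkdL$ for all $t$. The log-determinant is therefore at most $d\log(1+CkTL)\le CdL$.

The regret is $O(dL^2)=O(\epsilon T)$, so Lemma 3.2 applies. The algorithm uses $O(km\log m)+2T$ samples. This is the claimed number, because $rL/(m\epsilon^2)\le\sqrt r/\epsilon$. ∎

### A.5 Proof of Lemma 3.4

For $A\succeq0$, define
$$\mathrm{lev}(x;A)=\sup_u\big[2\langle u,x\rangle-\|u\|_A^2\big],\qquad F_j(A)=\mathbb E_{D_j}\mathrm{lev}(X;A).$$
Then $F_j(A)=\operatorname{tr}(\Sigma_jA^+)$ if the range of $A$ contains that of $\Sigma_j$, and $F_j(A)=\infty$ otherwise. The function $F_j$ is convex, decreasing and homogeneous of degree $-1$.

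If $F_j(A)>2$, then $\Pr_{D_j}[\mathrm{lev}(X;A)>1]\ge c$. When $F_j(A)$ is finite, this follows from the Paley–Zygmund inequality, since $\mathrm{lev}$ is a sum of squared linear forms and so $\mathbb E\,\mathrm{lev}^2\le C(\mathbb E\,\mathrm{lev})^2$. When it is infinite, apply the same inequality to $\langle u,X\rangle^2$ for some $u\in\ker A$ with $\|u\|_{\Sigma_j}>0$.

Choose a constant $q$ with $(1-c)^q\le1/8$, and let $n=16qd$. Maintain a set $U$ of active groups, initially $[k]$. A *trial* forms $A=\sum_{i\le n}x_ix_i^\top$ from $n$ samples of the uniform mixture on $U$. It then draws $q$ points from each active group. A group passes if all of its points have $\mathrm{lev}(x;A)\le1$. A *round* runs $CL$ independent trials and retires the groups that pass at least half of them.

*Half of the groups retire.* Among any $n+1$ points, the usual leverage scores sum to at most $d$. A point with $\mathrm{lev}>1$ relative to the other $n$ points has score above $1/2$. By exchangeability, a fresh point from the mixture has $\mathrm{lev}>1$ with probability at most $2d/(n+1)$.

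The probability of failing a trial, averaged over $U$, is thus at most $1/8$. So at least half of the active groups pass each trial with probability at least $3/4$, and w.h.p. they retire. There are at most $1+\log_2k$ rounds.

*Retired groups are covered.* W.h.p. every retired group $j$ has passing probability at least $1/4$. The event $\mathcal E=\{F_j(A)\le2\}$ then has probability at least $1/8$. Hence $\mathbb E[A\mid\mathcal E]\preceq8n\Sigma_U$, where $\Sigma_U$ is the second-moment matrix of the mixture. Jensen's inequality gives $F_j(\Sigma_U)\le16n$. Taking $w$ to be the average of the mixtures over all rounds proves the lemma. ∎

### A.6 Upper Bounds in Theorem 2.3

Let $\alpha=c_1\epsilon$ for a sufficiently small constant $c_1$. In each case we stop the algorithm if it exceeds its stated budget, so the bounds also hold in expectation.

If $\nu>\alpha$, apply Theorem 3.3 with $\Lambda=0$ and trace bound $d$. This proves (c). It also proves (b) in this range, where $r=\Theta(d)$ and $\nu/\epsilon^2\le8/\epsilon$.

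Now let $\nu\le\alpha$. Obtain $w$ from Lemma 3.4, and note that its trace bound implies $\Sigma_j\preceq DS$. Run $\mathrm{Refine}(w,0,m)$ with $m=\lceil CDL^2/\alpha\rceil$, obtaining $\tilde\theta$ and $\hat H_0$. Apply Lemma 3.1 with $J=[k]$ and a minimax point $\theta^*$ as reference. Here $\Delta\le\sum_jw_j\mathrm{Reg}_j(\theta^*)\le\nu$, so
$$\tilde\theta=\theta^*+\zeta+b,\qquad\max_j\|\zeta\|_{\Sigma_j}^2\le\alpha,\qquad\|b\|_S^2\le C(\nu+m^{-2}).$$

If $\nu\le\alpha/D$, then $\|b\|^2_{\Sigma_j}\le D\|b\|_S^2=O(\alpha)$ for every $j$. Hence $\max_j\mathrm{Reg}_j(\tilde\theta)=O(\alpha)\le\epsilon$, which proves (a).

If $\alpha/D<\nu\le\alpha$, replace $Y$ by $Y-\langle\tilde\theta,X\rangle$ and set $\Lambda=(\alpha/\nu)\hat H_0$. Then
$$\operatorname{tr}(\Sigma_jH_j^+)\le\operatorname{tr}(\Sigma_j\Lambda^+)\le2D\nu/\alpha=\tilde O(r).$$
In the shifted problem, $\theta^\circ=-b$ represents $\theta^*+\zeta$. Since $m^{-2}\le\nu$, it satisfies $\mathrm{Reg}_j(\theta^\circ)+\|\theta^\circ\|_\Lambda^2=O(\alpha)$ for all $j$. By (3), $\mathrm{Reg}_j^\Lambda(\theta^\circ)=O(\alpha)$.

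Theorem 3.3 at accuracy $\alpha$ now returns $\hat\theta$ with $\mathrm{Reg}_j^\Lambda(\hat\theta)=O(\alpha)$ for all $j$, within the budget of (b). The triangle inequality gives
$$\|\hat\theta-\theta^\circ\|^2_{\Sigma_j}\le\|\hat\theta-\theta^\circ\|_{H_j}^2=O(\alpha).$$
So $\tilde\theta+\hat\theta$ has regret $O(\alpha)\le\epsilon$ on every original group. ∎

## Appendix B. Proofs from Section 4

### B.1 Preliminary Lemma

Let $e$ be a unit vector. For unit vectors $u\perp e$, put $A_u=-\beta uu^\top+\gamma(ue^\top+eu^\top)$, and assume $\|A_u\|<1$.

**Lemma B.1.** *Draw $u$ from some distribution, and then draw $n$ samples from $\mathcal N(0,\mathrm{Id}+A_u)$. The $\chi^2$ divergence of their law from $\mathcal N(0,\mathrm{Id})^{\otimes n}$ satisfies*
$$1+\chi^2=\mathbb E\Big[\big(1+(\beta-\gamma^2)t\big)^{-n/2}\big(1-(\beta+\gamma^2)t\big)^{-n/2}\Big],$$
*where $t=\langle u,u'\rangle$ for independent copies $u,u'$.*

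*Proof.* A Gaussian integral shows that the inner product of the two one-sample likelihood ratios is $\det(\mathrm{Id}-A_uA_{u'})^{-1/2}$. Let $M=\begin{pmatrix}-\beta&\gamma\\ \gamma&0\end{pmatrix}$ and $\Gamma=\operatorname{diag}(t,1)$. By Sylvester's identity, the determinant equals $\det(\mathrm{Id}-M\Gamma)\det(\mathrm{Id}+M\Gamma)$. These are the two factors in the statement. ∎

Recall that total variation distance is at most $\frac12\sqrt{\chi^2}$.

### B.2 Proof of Theorem 4.2

Write $\theta_{(1)}$ for the first coordinate of $\theta$, and $\theta_{(-1)}$ for the remaining coordinates.

**Part 1.** Let all groups be the same Gaussian linear model, and stop the algorithm after $10N$ samples. It still succeeds with probability $0.8$. The classical lower bound for a single regression (Wainwright, 2019, Chapter 15) then gives $N=\Omega(d/\epsilon)$.

For the term $k$, let $P_0$ have $X=0$ and $Y=0$ in every group. Choose $\sigma\in\{\pm1\}$ so that $E=\{\sigma\theta_{(1)}\le0\}$ has probability at least $1/2$. Under $P_j$, group $j$ has $X=e_1$ and $Y=\sigma$. Then $\mathrm{OPT}=0$, and every output in $E$ has regret at least $1$. Apply Lemma 4.1 with $n=\tau=0$.

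**Part 2.** We first choose orthogonal projections $\Pi_1,\dots,\Pi_k$ of a common rank $r'$. In case (c), take $\Pi_j=\mathrm{Id}$ and $r'=d$.

In case (b), let $r'=\lfloor cr\rfloor$ and take independent uniformly random subspaces. Each unit sphere has a $1/4$-net of size $9^{r'}$, and independent uniform unit vectors satisfy $\Pr[\langle u,u'\rangle>x]\le e^{-dx^2/2}$. A union bound gives a choice with
$$\|\Pi_i\Pi_j\|^2\le C(r'+\log k)/d\qquad\text{for all } i\ne j.$$
If $c$ is small and the constant in (b) is large, then $r'\ge1$ and this bound is at most $\nu/(16\epsilon)$.

Under $P_0$, group $j$ has $X\sim\mathcal N(0,\Pi_j)$ and an independent label $Y\sim\mathcal N(0,1)$. The valid set is $E=\{\max_j\|\Pi_j\theta\|^2\le\epsilon\}$, so we may take $p=0.9$.

Let $\rho^2=16\epsilon$. Under $P_j$, draw a uniform unit vector $u$ in the range of $\Pi_j$. Give group $j$ the label $Y=\rho\langle u,X\rangle+\sqrt{1-\rho^2}\,Z$, where $Z$ is an independent standard Gaussian. The predictor $\rho u/2$ shows that $\mathrm{OPT}\le4\epsilon$. In case (b), the predictor $\rho u$ shows that $\mathrm{OPT}\le\nu$. So the instance is admissible in both cases. Every $\theta\in E$ has $\mathrm{Reg}_j(\theta)\ge9\epsilon$ and is invalid.

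Take $n=\lfloor\sqrt{r'}/(4\rho^2)\rfloor$. Apply Lemma B.1 with $\beta=0$ and $\gamma=\rho$, and use $\mathbb Ee^{xt}\le e^{x^2/(2r')}$:
$$1+\chi^2=\mathbb E(1-\rho^2t)^{-n}\le\mathbb Ee^{2n\rho^2|t|}\le2e^{1/8}.$$
Thus $\tau\le0.6$, and Lemma 4.1 gives $N=\Omega(k\sqrt r/\epsilon)$.

**Part 3.** Give the groups signs $\sigma_j$, with at least $\lfloor k/2\rfloor$ of each sign. Let $a=\sqrt\nu/2$ and $\Delta=\epsilon/a\le a/2$. Under $P_0$, group $j$ has $X=e_1$ and a label $Y\in\{\pm1\}$ with mean $\sigma_ja$. Choose $\sigma$ so that $E=\{\sigma\theta_{(1)}\le0\}$ has probability at least $1/2$, and let $J=\{j:\sigma_j=\sigma\}$.

Under $P_j$, change the mean of group $j$ to $\sigma(a+\Delta)$. Then $\mathrm{OPT}=(a+\Delta/2)^2\le\nu$. Every output in $E$ has regret at least $(a+\Delta)^2>\mathrm{OPT}+\epsilon$.

The KL divergence per sample is at most $2\Delta^2$. For $n=\lfloor1/(16\Delta^2)\rfloor$, Pinsker's inequality gives $\tau\le1/4$. Lemma 4.1 yields $N=\Omega(k\nu/\epsilon^2)$.

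**Part 4.** By part 1 we may assume $d\ge10$. Keep the signs $\sigma_j$ and let $a^2=2\epsilon$. Let $X_{(1)}$, $Z$ and $W\in\mathbb R^{d-1}$ be independent standard Gaussians. Under $P_0$, group $j$ has $X=(X_{(1)},W)$ and $Y=\sigma_jaX_{(1)}+Z$. Its regret is $(\theta_{(1)}-\sigma_ja)^2+\|\theta_{(-1)}\|^2$. Choose $\sigma$, $E$ and $J$ for this $P_0$ as in part 3.

Under $P_j$, draw a uniform unit vector $u\in\mathbb R^{d-1}$. For a small $\omega>0$, replace group $j$ by
$$X=\big(X_{(1)},\ W-(1-\omega)\langle u,W\rangle u\big),\qquad Y=\sigma aX_{(1)}+2a\langle u,W\rangle+\sqrt{1-4a^2}\,Z.$$
This is a Gaussian linear model, so it satisfies Assumption 2.1. The predictor $(\sigma a,0)$ shows that $\mathrm{OPT}\le4a^2=8\epsilon\le\nu$.

A valid $\theta$ has $\|\theta_{(-1)}\|^2\le9\epsilon\le1$, because of the unchanged groups. If it also lay in $E$, then for small $\omega$ we would have
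$$\mathrm{Reg}_j(\theta)\ge(\theta_{(1)}-\sigma a)^2+(2a-\omega\langle u,\theta_{(-1)}\rangle)^2\ge a^2+(2a-\omega)^2>9\epsilon.$$
So every output in $E$ is invalid.

Subtracting $\sigma aX_{(1)}$ from $Y$ puts us in the setting of Lemma B.1, with $\beta=1-\omega^2$ and $\gamma=2a\omega$. Take $n=2\lfloor(d-2)/8\rfloor$. Both $1+(\beta-\gamma^2)t$ and $1-(\beta+\gamma^2)t$ are at least $1-|t|$. The function $(1-|t|)^{-n}$ is integrable, since $1-t^2\sim\mathrm{Beta}(\frac{d-2}2,\frac12)$. Dominated convergence gives
$$\lim_{\omega\to0}(1+\chi^2)=\mathbb E(1-t^2)^{-n/2}=\prod_{i=1}^{n/2}\Big(1+\frac1{d-2-2i}\Big)\le e^{1/6}<\frac54.$$
Hence $\tau\le1/4$ for small $\omega$, and Lemma 4.1 gives $N=\Omega(kd)$. ∎

Together with Appendix A.6, this proves Theorem 2.3.

## Appendix C. Convex Hypothesis Spaces

### C.1 Upper Bound in Theorem 2.4

Let $h_j$ minimize $R_j$ over $\mathcal H$, and write $\|\cdot\|_j$ for the $L^2(D_j)$ norm. Convexity gives $\|h-h_j\|_j^2\le\mathrm{Reg}_j(h)$. The excess loss of $h$ is therefore bounded by $4$ and has second moment at most $16\,\mathrm{Reg}_j(h)$. By a volume argument, every subset of $\mathcal H$ has an $\epsilon$-net in the supremum norm of size at most $(C/\epsilon)^d$.

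Draw $CdL/\epsilon$ samples from each group, and let $f_j$ be the empirical risk minimizer on group $j$. Bernstein's inequality over the net, and over pairs from the net, gives two conclusions w.h.p. First, $\mathrm{Reg}_j(f_j)=O(\epsilon)$. Second, empirical and population squared distances between members of $\mathcal H$ agree up to a factor $2$ and an additive $O(\epsilon)$.

Let $K$ consist of those $h\in\mathcal H$ whose empirical squared distance to $f_j$ on group $j$ is at most $C\nu$, for every $j$. This set is convex and contains a minimax point. Its members satisfy $\|h-f_j\|_j^2=O(\nu)$. The scores $\ell_j(h)=(y-h(x))^2-(y-f_j(x))^2$ therefore meet the conditions of Lemma 3.2 with $v=C\nu$.

Square loss on $[-1,1]$ is $1/8$-exp-concave. So the exponentially weighted average over an $\epsilon$-net of $K$ has regret at most $8d\log(C/\epsilon)+4\epsilon T$ against every member of $K$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Lemma 3.2 with $T=\tilde O(d/\epsilon+k\nu/\epsilon^2)$, followed by a rescaling of $\epsilon$, completes the proof. ∎

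### C.2 Lower Bound in Theorem 2.4

The construction in part 3 of Theorem 4.2 applies to the class of constants in $[-1,1]$ and gives $\Omega(k\nu/\epsilon^2)$. This also gives $\Omega(kd/\epsilon)$ when $d$ is bounded. It remains to find, for large $d$, a class that requires $\Omega(kd/\epsilon)$ samples. The harder of the two classes then proves the theorem.

Let $X$ be uniform on $[d]$, and use the corresponding normalized inner product. Set $\rho^2=100\epsilon$ and $\gamma=1/400$. For $u\in\{\pm1\}^d$, let $D_u$ have labels $Y\in\{\pm1\}$ with $\mathbb E[Y\mid X]=\rho u_X$. Let $p_u$ be the probability mass function of $n=\lfloor cd/\epsilon\rfloor$ samples from $D_u$, and let $\bar p$ be its average over the cube.

We use the soft-covering argument (see Cuff, 2013). Draw a list $V$ of $M=\lceil e^{\gamma^2d/4}\rceil$ independent uniform points of the cube. For uniform $u$ and $z\sim p_u$, let $\iota=\log(p_u(z)/\bar p(z))$. Its mean is a mutual information, and comparison with fair labels gives $\mathbb E\iota\le n\rho^2$. Since $\mathbb Ee^{-\iota}\le1$, its negative part has mean at most $1$.

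Split each $p_u$ according to whether $\iota\le\lambda:=\frac12\log M$. Bound the first part by its variance and the second by Markov's inequality. This gives
$$\mathbb E_V\Big\|\frac1M\sum_{u\in V}p_u-\bar p\Big\|_1\le\sqrt{\frac{e^\lambda}M}+\frac{2(n\rho^2+1)}\lambda\le0.2$$
for small $c$ and large $d$. Fix a list $V$ that attains this bound, and let $\mathcal H=\operatorname{conv}(\{0\}\cup\rho V)$.

Call $u$ *ordinary* if $|\langle u,u'\rangle|\le\gamma$ for all $u'\in V$. By Hoeffding's inequality, a uniform $u$ fails to be ordinary with probability at most $2Me^{-\gamma^2d/2}\le0.1$. If $u$ is ordinary, then $|\langle h,u\rangle|\le\gamma\rho$ for all $h\in\mathcal H$. The regret of $h$ under $D_u$ is then within $4\gamma\rho^2=\epsilon$ of $\|h\|^2$.

Under $P_0$, each group independently draws a uniform ordinary $u$. Then $\mathrm{OPT}\le\epsilon$, and all valid outputs lie in $E=\{\|h\|^2\le3\epsilon\}$. So we may take $p=0.9$.

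Under $P_j$, group $j$ draws $u$ uniformly from $V$ instead. The predictor $\rho u/2$ shows that $\mathrm{OPT}\le26\epsilon\le\nu$. Every $h\in E$ has
$$\mathrm{Reg}_j(h)=\|h-\rho u\|^2\ge(10-\sqrt3)^2\epsilon>27\epsilon,$$
so it is invalid. Both laws of $n$ samples from group $j$ are within total variation distance $0.1$ of $\bar p$, so $\tau\le0.2$. Lemma 4.1 gives $N=\Omega(kd/\epsilon)$. ∎
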